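\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{discussion}{Discussion}
\newenvironment{pf}{\textit{Proof}:}{\hfill$\blacksquare$\par}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\SG}{\mathcal{S}}
\newcommand{\pre}[1]{{}^{\bullet}#1}
\newcommand{\sat}[1]{\overline{#1}}

\title{Non-Blockingness Verification of Bounded Petri Nets With Few Conflicts Using Saturated Reachability Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gu, Ma, Li and Giua verify non-blockingness of a bounded Petri net on a basis reachability graph whose implicit transitions are non-conflicting, non-increasing and acyclic. We give an exact criterion, for arbitrary final sets, that only requires implicit firing to be non-conflicting and terminating. It uses a graph that never has more nodes than theirs and can be exponentially smaller than every basis reachability graph of the net. If, in addition, the input arcs of implicit transitions have weight one, this graph has $(bn)^{O(k)}$ nodes, where $b$ bounds the token counts, $n$ is the number of transitions and $k$ is the number of explicit ones. The order of the exponent is optimal. For ordinary $b$-bounded nets with $b$ in unary and a fixed number of conflict transitions, it follows that non-blockingness is decidable in polynomial time if the final set is listed, or is a linear constraint with a fixed number of increasing transitions. For an unrestricted linear constraint the problem is NP-complete once two conflict transitions are allowed.
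\end{abstract}

\section{Introduction}

A discrete event system is \emph{non-blocking} if a final state can be reached from each of its reachable states \cite{RW}. For a bounded Petri net this can be read off the reachability graph, but that graph may be exponentially larger than the net.

The \emph{basis reachability graph} (BRG) \cite{CGS,MTLG} records only the firings of \emph{explicit} transitions and describes the remaining \emph{implicit} ones, which must induce an acyclic subnet, by linear algebra. Gu, Ma, Li and Giua applied it to non-blockingness in two ways. The minimax-BRG \cite{minimax} adds further markings to the BRG. The \emph{conflict-increase BRG} (CI-BRG) \cite{CI} restricts the implicit transitions instead: they must be free of structural conflicts and must not increase the linear form that defines the final set. Theorem~1 of \cite{CI} states that the plant is then non-blocking exactly when every basis marking has a path to one from which implicit firings reach a final marking. Liveness and deadlock-freeness were later treated with BRGs in \cite{live}.

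The efficiency of the CI-BRG is supported by experiments, and the general size bound given in \cite{CI} is the size of the reachability set. In fact, a plain FIFO buffer already forces \emph{every} BRG to be exponentially large (Section~\ref{sec:eff}). A worst-case guarantee therefore needs a different graph.

Known guarantees concern other classes of nets. Reachability is polynomial for bounded conflict-free nets and PSPACE-complete for safe nets; see the survey \cite{EN}. For safe nets, Praveen and Lodaya \cite{PL} prove W[1]-hardness for the parameter treewidth, and fixed-parameter tractability of model checking for the parameters vertex cover number and formula size. Hujsa et al.\ \cite{Hujsa} study nets with a single shared place. We know of no earlier bound for non-blockingness in terms of the number of conflict transitions.

In this paper implicit transitions are fired as early as possible, and only the resulting \emph{saturated} markings are stored. For bounded plants whose implicit transitions are non-conflicting, we strengthen the theorem of \cite{CI} as follows.
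\begin{itemize}
\item Theorem~\ref{th:crit} removes the non-increasing hypothesis, allows any final set, and weakens acyclicity to termination of implicit firing. Its graph has at most as many nodes as the CI-BRG.
\item Theorem~\ref{th:size}, our main result, bounds this graph by $(10k\,b^4n^4)^k$ nodes for a $b$-bounded net with $n$ transitions, $k\ge1$ of them explicit, provided the input arcs of implicit transitions have weight one.
\item Theorem~\ref{th:alg} keeps this condition on weights and drops termination too. For fixed $k$ and unary $b$, verification is polynomial for non-increasing constraints and for listed final sets, and is in NP for arbitrary linear constraints.
\end{itemize}
Section~\ref{sec:res} shows that the exponent must be linear in $k$, that the NP bound is attained, and that the problem becomes coNP-hard without the condition on weights.

The reduction principle itself is not new. Giving priority to confluent silent steps is the confluence reduction of Groote and van de Pol \cite{GP} and Blom \cite{Blom}, and in the acyclic case our nodes are the i-maximal markings of \cite{CI}. Proposition~\ref{pr:least} is a form of the commutation arguments of Keller \cite{Keller} and of the least action principle for abelian networks \cite{BL}; see also \cite{ring}. Our contributions are the bound on the length of witnessing runs, the bound on the size of the graph, and their consequences.

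\section{Preliminaries}

\subsection{Petri nets}

Let $N=(P,T,Pre,Post)$ be a Petri net with $n$ transitions and incidence matrix $C=Post-Pre$. We use the usual notation $\pre{x}$ and $x^\bullet$, also for sets, and call the transitions in $\pre{p}$ and $p^\bullet$ the \emph{producers} and \emph{consumers} of place $p$. The net is \emph{ordinary} if all arcs have weight one.

A marking $M\in\mathbb{N}^P$ enables $t$ if $M\ge Pre(\cdot,t)$. A \emph{run} $M[\sigma\rangle M'$ is a firing sequence together with its starting marking. Its firing vector $\varphi(\sigma)\in\mathbb{N}^T$ satisfies $M'=M+C\varphi(\sigma)$. Vectors indexed by a subset of $T$ are padded with zeros when needed, and $|y|$ is the sum of the entries of $y$. We write $R(N,M)$ for the set of markings reachable from $M$; ``reachable'' alone refers to the initial marking $M_0$. For $b\ge1$, the net is \emph{$b$-bounded} if no reachable marking has more than $b$ tokens in a place.

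A \emph{plant} is a triple $G=(N,M_0,\F)$ with a set $\F\subseteq\mathbb{N}^P$ of final markings. A \emph{generalized mutual exclusion constraint} (GMEC) is a set $\{M\mid \mathbf{w}^TM\le\lambda\}$ with $\mathbf{w}\in\mathbb{Z}^P$ and $\lambda\in\mathbb{Z}$. Throughout, plants are bounded and isolated transitions have been deleted. Hence every transition has an input place.

\begin{definition}
A marking $M$ is \emph{non-blocking} if $R(N,M)\cap\F\neq\emptyset$. The plant is \emph{non-blocking} if this holds for each $M\in R(N,M_0)$.\hfill$\diamondsuit$
\end{definition}

A strongly connected component (SCC) of a digraph is \emph{terminal} if no arc leaves it.

\subsection{Basis Markings and Conflict-Increase BRGs}

A \emph{partition} $\pi=(T_E,T_I)$ splits $T$ into explicit and implicit transitions, and we put $k=|T_E|$. The \emph{explicit vector} and the \emph{implicit vector} of a run are the restrictions of its firing vector to $T_E$ and $T_I$. Let $R_I(M)$ be the set of markings reached from $M$ by implicit runs.

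If the subnet induced by $T_I$ is acyclic, $\pi$ is a \emph{basis partition}. Its \emph{basis markings} are obtained from $M_0$ by repeatedly firing an explicit transition preceded by an enabling implicit run with a minimal firing vector. They are the nodes of the BRG, and they are among the nodes of the minimax-BRG \cite{minimax}.

\begin{proposition}[\cite{MTLG}]\label{pr:brg}
For a basis partition, $R(N,M_0)$ is the union of the sets $R_I(M_b)$ over all basis markings $M_b$.
\end{proposition}

As in \cite{CI}, let $T_{conf}$ be the set of \emph{conflict transitions}, namely those sharing an input place with another transition. For a GMEC, let $T_{inc}=\{t\mid\mathbf{w}^TC(\cdot,t)>0\}$. The set $T_I$ is \emph{non-conflicting} if it avoids $T_{conf}$, so that each implicit transition is the only consumer of its input places. It is \emph{non-increasing} if it avoids $T_{inc}$. A CI-BRG is the BRG of a basis partition with both properties.

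\section{Non-blockingness Verification Using Saturated Reachability Graphs}

\subsection{Saturated Reachability Graphs}

We first specify the partitions to be used. For $v\in T$ and $u\in T_I$, write $v\to u$ if $v^\bullet\cap\pre{u}\ne\emptyset$.

\begin{definition}
A partition is \emph{admissible} if $T_I$ is non-conflicting and no infinite implicit run starts at a reachable marking. A \emph{sink component} is a terminal SCC of the digraph of $N$ that contains a cycle and no explicit transition.\hfill$\diamondsuit$
\end{definition}

\begin{proposition}\label{pr:adm}
If $T_I$ is non-conflicting and there is no sink component, then $\pi$ is admissible.
\end{proposition}
\begin{pf}
Suppose that an infinite implicit run starts at a reachable marking. After dropping a prefix, each of its transitions occurs infinitely often. Let $\Omega$ be the set of these transitions, and let $Z$ be an SCC of $(\Omega,\to)$ that no arc from $\Omega\setminus Z$ enters. The transitions of $\Omega\setminus Z$ do not touch $\pre{Z}$, so deleting them leaves an infinite run over $Z$. Every place of $\pre{Z}$ must be refilled along this run, so $\pre{Z}\subseteq Z^\bullet$. Boundedness gives $Z^\bullet\subseteq\pre{Z}$. Since these places have no consumer outside $Z$, the set $Z\cup\pre{Z}$ is a sink component.
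\end{pf}

Thus the partition of every CI-BRG is admissible. So is every partition of a strongly connected net with $T_{conf}\subseteq T_E\neq\emptyset$, however many implicit cycles it has. In general it suffices to make one transition of each sink component explicit.

\begin{proposition}\label{pr:least}
Let $T_I$ be non-conflicting.
\begin{itemize}
\item[(a)] Firing $u\in T_I$ disables no other transition. If $M$ enables $u$ and $M[\sigma_1u\sigma_2\rangle M'$, where $u$ does not occur in $\sigma_1$, then $M[u\sigma_1\sigma_2\rangle M'$.
\item[(b)] Let $M[\sigma\rangle$, and let $c\in\mathbb{N}^T$ satisfy $\varphi(\sigma)\le c$ on $T_E$. If $M+Cc$ enables none of the implicit transitions occurring in $\sigma$, then $\varphi(\sigma)\le c$.
\item[(c)] Call a marking \emph{saturated} if it enables no implicit transition. Two runs from $M$ that have the same explicit vector and end at saturated markings have the same firing vector.
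\end{itemize}
\end{proposition}
\begin{pf}
(a) Transition $u$ takes no token from an input place of another transition.

(b) Otherwise, consider the first firing in $\sigma$ that makes a count exceed $c$. It is a firing of some $u\in T_I$, and the vector $d$ of the preceding prefix satisfies $d\le c$ and $d(u)=c(u)$. For $p\in\pre{u}$,
\[
(M+Cc)(p)-(M+Cd)(p)=\sum_{t\ne u}Post(p,t)\,(c(t)-d(t))\ge0 .
\]
Hence $M+Cc$ enables $u$, a contradiction.

(c) Apply (b) in both directions.
\end{pf}

Let $\pi$ be admissible and $M$ reachable. By (c), all maximal implicit runs from $M$ have the same firing vector $s(M)$. We put
\[
\sat{M}=M+Cs(M),\qquad H=\max\{|s(M)|\mid M\in R(N,M_0)\}.
\]

\begin{definition}
The \emph{saturated reachability graph} (SRG) $\SG$ of an admissible partition is the graph generated from the node $\sat{M_0}$ by the arcs $M\xrightarrow{t}\sat{M+C(\cdot,t)}$, where $t\in T_E$ is enabled at $M$.\hfill$\diamondsuit$
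\end{definition}

The construction only fires transitions; it needs no minimal explanations and no integer programs. Call a run \emph{eager} if the marking is saturated before each explicit firing and at the end. Every path of $\SG$ is realized by an eager run, and every node is the end of an eager run from $M_0$.

\begin{example}\label{ex:buf}
A FIFO buffer with $\ell$ cells of capacity $b$ has places $f_i,e_i$ for $1\le i\le\ell$, with $M_0(e_i)=b$ and $M_0(f_i)=0$. For each $i$, transition $u_{i-1}$ moves a token from $e_i$ to $f_i$, and $u_i$ moves one from $f_i$ to $e_i$. A second exit $u'_\ell$ has the same arcs as $u_\ell$. Let $\F$ be given by $\sum_iM(f_i)\le0$, and take $T_E=T_{conf}\cup T_{inc}=\{u_0,u_\ell,u'_\ell\}$. The partition is admissible, although the implicit subnet has cycles when $\ell\ge3$. In a saturated marking the items are packed towards the exit. So $\SG$ has $b\ell+1$ nodes, one for each load, while $(b+1)^\ell$ markings are reachable.\hfill$\diamondsuit$
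\end{example}

\subsection{Properties of SRGs}

In this subsection $\pi$ is admissible and arc weights are arbitrary. We begin by relating $\SG$ to the runs of the net and to BRGs.

\begin{proposition}\label{pr:sim}
\begin{itemize}
\item[(a)] If $M$ is reachable and $M[\sigma\rangle M'$, the explicit transitions of $\sigma$ label a path of $\SG$ from $\sat{M}$ to $\sat{M'}$. The nodes of $\SG$ are exactly the reachable saturated markings.
\item[(b)] For each basis partition $(T'_E,T'_I)$ with $T'_I\subseteq T_I$, the map $M_b\mapsto\sat{M_b}$ sends its basis markings onto the nodes of $\SG$.
\end{itemize}
\end{proposition}
\begin{pf}
(a) Consider one step $M[t\rangle M'$. If $t\in T_I$, then $\sat{M'}=\sat{M}$. If $t\in T_E$, then $\sat{M}$ enables $t$ by Proposition~\ref{pr:least}(a), and $\sat{\sat{M}+C(\cdot,t)}=\sat{M'}$ by Proposition~\ref{pr:least}(c). Induction along runs gives both claims.

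(b) By Proposition~\ref{pr:brg}, a node $M$ is reached from some basis marking $M_b$ by transitions of $T'_I$. Then $M=\sat{M}=\sat{M_b}$.
\end{pf}

When implicit transitions may be increasing, a run can pass through $\F$ without any node being final. It may even have to postpone implicit firings across many explicit ones in order to reach $\F$. The next proposition limits how long this takes.

For $y\in\mathbb{N}^{T_I}$, call a run \emph{$y$-eager} if it is an eager run of the net in which each $u\in T_I$ has a new private input place with $y(u)$ tokens. Thus $u$ fires at most $y(u)$ times, and it has used up this budget if it is enabled in $N$ just before an explicit firing or at the end. The new places create no conflict, so Proposition~\ref{pr:least}(c) yields:
\begin{equation}\label{eq:det}
\text{$y$-eager runs from $M$ with equal explicit vectors have equal firing vectors.}
\end{equation}

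\begin{proposition}\label{pr:short}
Let $M$ be a node of a terminal SCC $\K$ of $\SG$. Every $M'\in R(N,M)$ is reached from $M$ by a run that has fewer than $|\K|(H+1)$ explicit firings and is $y$-eager for its own implicit vector $y$.
\end{proposition}
\begin{pf}
Take a run from $M$ to $M'$ with the least number $r$ of explicit firings, and scan it from left to right. Whenever the next transition is explicit and some enabled implicit transition occurs later, move its next occurrence to the current position, using Proposition~\ref{pr:least}(a). The result is $y$-eager.

For $0\le i<r$, let $X_i$ be the marking just before the $(i+1)$-th explicit firing, and let $X_r=M'$. These markings are distinct by the minimality of $r$, and $\sat{X_i}\in\K$ by Proposition~\ref{pr:sim}(a).

Suppose that $i<j$ and $\sat{X_i}=\sat{X_j}$. Let $d$ be the firing vector of the segment from $X_i$ to $X_j$. The marking $X_i+C(d+s(X_j))=\sat{X_j}$ is saturated, so $s(X_i)\le d+s(X_j)$ by Proposition~\ref{pr:least}(b). Hence
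\[
c=d+s(X_j)-s(X_i)
\]
is non-negative. It agrees with $d$ on $T_E$, and $X_i+Cc=\sat{X_i}-Cs(X_i)=X_i$. Since the run is $y$-eager, no implicit transition enabled at $X_i$ occurs in the segment. Proposition~\ref{pr:least}(b) now gives $d\le c$, that is, $s(X_i)\le s(X_j)$. Equality would imply $X_i=X_j$, so $|s(X_i)|<|s(X_j)|$.

Each node of $\K$ therefore occurs at most $H+1$ times among $\sat{X_0},\dots,\sat{X_r}$, and $r+1\le|\K|(H+1)$.
\end{pf}

We can now state the criterion. Call $\F$ \emph{i-stable} if firing an implicit transition at a final marking always gives a final marking. A GMEC is i-stable when $T_I$ is non-increasing, and unions and intersections of i-stable sets are i-stable.

\begin{theorem}\label{th:crit}
Let $G$ be a bounded plant with an arbitrary final set and an admissible partition. In each terminal SCC $\K$ of $\SG$, fix any node $M_\K$.
\begin{itemize}
\item[(a)] $G$ is non-blocking if and only if, for every $\K$, some run from $M_\K$ of length less than $|\K|(H+1)^2$ ends in $\F$.
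\item[(b)] If $\F$ is i-stable, $G$ is non-blocking if and only if every $\K$ contains a final node.
\end{itemize}
\end{theorem}
\begin{pf}
Each reachable marking $M$ leads to the node $\sat{M}$, and from there to some $M_\K$. So $G$ is non-blocking exactly when every $M_\K$ is. A run with $r$ explicit firings has length at most $r+(r+1)H<(r+1)(H+1)$, so (a) follows from Proposition~\ref{pr:short}.

For (b), a final node of $\K$ is reachable from $M_\K$. Conversely, if $M_\K$ leads to $M'\in\F$, then $\sat{M'}$ lies in $\K$ by Proposition~\ref{pr:sim}(a), and in $\F$ by i-stability.
\end{pf}

\begin{discussion}
For the partition of a CI-BRG, $\sat{M_b}$ is the i-maximal marking of $M_b$, and $R_I(M_b)$ meets $\F$ exactly when $\sat{M_b}\in\F$. Part (b) is then the test of \cite[Theorem~1]{CI}, carried out after merging basis markings with the same i-maximal marking. By Proposition~\ref{pr:sim}(b), $\SG$ has at most as many nodes as that CI-BRG. This remains true for every larger admissible $T_I$.\hfill$\square$
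\end{discussion}

\subsection{The Size of SRGs}

In this subsection the net is $b$-bounded, $\pi$ is admissible, and $T_I$ has \emph{unit inputs}: $Pre(p,u)\le1$ for all $p\in P$ and $u\in T_I$. All other weights are arbitrary. Put $\beta=bn$. For $u\in T_I$, let $S(u)$ be the set of explicit transitions from which a $\to$-path leads to $u$. Note that $v\to u$ implies $S(v)\subseteq S(u)$ for implicit $v$.

A node is determined by $k$ explicit firing counts, but these counts are unbounded. Moreover, splitting and merging tokens can multiply them by exponentially large factors. We shall see that boundedness rules out such factors between transitions with the same set $S(u)$, and that this is enough. We start with three estimates.

\begin{proposition}\label{pr:count}
Let $M$ be reachable, let $c$ be the firing vector of a run from $M$, and let $u\in T_I$.
\begin{itemize}
\item[(a)] If a $\to$-path leads from $v$ to $u$, then $c(v)\le c(u)+b(n-1)$.
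\item[(b)] $s(M)(u)\le\beta$.
\item[(c)] If the run is eager, then $c(u)\le\beta\big(1+\sum_{t\in S(u)}c(t)\big)$.
\end{itemize}
\end{proposition}
\begin{pf}
(a) A place in $v^\bullet\cap\pre{u}$ receives at least $c(v)$ tokens and loses exactly $c(u)$, so $v\to u$ implies $c(v)\le c(u)+b$. Sum along a simple path.

(b) Let $Z$ be the SCC of $u$ in $(T_I,\to)$, and let $Z'$ be the set of implicit transitions outside $Z$ with a path to $Z$. Saturate $M$ in three phases: fire $Z'$ as long as possible, then $Z$ as long as possible, and then any implicit transitions. Implicit producers of $\pre{Z'}$ lie in $Z'$, and those of $\pre{Z}$ lie in $Z'\cup Z$. Hence $Z$ fires only in the second phase.

We claim that some $v\in Z$ fires at most $b$ times. This is clear if some member of $Z$ does not fire. Otherwise, let $v\in Z$ be the transition whose last firing comes first. At the end of the phase, $v$ has an empty input place $p$. A producer of $p$ in $Z$ would have put a token in $p$ at or after the last firing of $v$, and that token would still be there. So $p$ has no producer in $Z$, and the claim follows. Applying (a) to the second phase and a path from $u$ to $v$ gives $s(M)(u)\le b+b(n-1)$.

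(c) An eager run consists of an initial saturation and one saturation after each explicit firing. By (b), $u$ fires at most $\beta$ times in each of them. Let $B$ consist of $u$ and the implicit transitions with a path to $u$. All producers of $\pre{B}$ lie in $B\cup S(u)$. So if an explicit $t\notin S(u)$ fires at a saturated marking, every transition of $B$ stays disabled throughout the next saturation.
\end{pf}

Next, the empty places of a saturated marking provide a triangular submatrix of $C$. Let $\rho$ be an eager run from $M_0$ to $M$ with firing vector $c$, and let $U$ be the set of implicit transitions occurring in $\rho$. For each $u\in U$, choose $p_u\in\pre{u}$ with $M(p_u)=0$. These places are distinct. Put $A(u,v)=Post(p_u,v)$ for $u,v\in U$. The submatrix of $C$ with rows $p_u$ and columns $U$ is then $A-I$. For $V\subseteq U$, let $A_V$ be the restriction of $A$ to $V\times V$.

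\begin{proposition}\label{pr:tri}
\begin{itemize}
\item[(a)] $U$ depends only on the set of explicit transitions occurring in $\rho$.
\item[(b)] $I-A_V$ has a non-negative integer inverse $W_V$, and $W_V(u,v)\le c(u)/c(v)$.
\item[(c)] If $k\ge1$ and $S$ is constant on $V$, the entries of $W_V$ are at most $3k\beta^2$.
\end{itemize}
\end{proposition}
\begin{pf}
(a) Let $\rho'$ be an eager run from $M_0$ with the same set of explicit transitions. Suppose that $u$ is the first transition of $\rho$ that does not occur in $\rho'$; it is implicit. Each input place of $u$ is marked at $M_0$ or has a producer earlier in $\rho$, and such a producer occurs in $\rho'$. Nothing in $\rho'$ consumes from these places. So $u$ is enabled at the end of $\rho'$, a contradiction. The argument is symmetric in $\rho$ and $\rho'$.

(b) Order $U$ by last occurrence in $\rho$. Since $M(p_u)=0$, the inequality $A(u,v)>0$ forces $v$ to precede $u$ strictly. Thus $A_V$ is strictly triangular, $W_V=\sum_{i\ge0}A_V^i=I+A_VW_V$, and $W_V(v,v)=1$. The state equation at $p_u$ reads
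\[
c(u)=M_0(p_u)+\sum_{t\in T}Post(p_u,t)\,c(t)\ \ge\ \sum_{w\in V}A(u,w)\,c(w).
\]
Fix $v\in V$ and use induction on $u$ in the chosen order. For $u\ne v$,
\[
W_V(u,v)\,c(v)=\sum_{w\in V}A(u,w)\,W_V(w,v)\,c(v)\le\sum_{w\in V}A(u,w)\,c(w)\le c(u).
\]

(c) Let $u,v\in V$. Every $t\in S(u)=S(v)$ satisfies $c(t)\le c(v)+\beta$ by Proposition~\ref{pr:count}(a). Since $c(v)\ge1$, Proposition~\ref{pr:count}(c) gives
\[
c(u)\le\beta\big(1+k(c(v)+\beta)\big)\le3k\beta^2c(v).
\]
Now apply (b).
\end{pf}

This brings us to the main result. If $k=0$, the graph $\SG$ has a single node.

\begin{theorem}\label{th:size}
Consider a $b$-bounded net with $n$ transitions and an admissible partition with $k\ge1$ explicit transitions, where $T_I$ has unit inputs. Its SRG has at most $(10k\,b^4n^4)^k$ nodes.
\end{theorem}
\begin{pf}
Fix $E\subseteq T_E$. Let $\mathcal{M}$ be the set of end markings of the eager runs from $M_0$ whose set of explicit transitions is exactly $E$. There are $2^k$ choices of $E$, so it suffices to prove $|\mathcal{M}|\le(5k\beta^4)^k$.

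Assume $\mathcal{M}\neq\emptyset$. By Proposition~\ref{pr:tri}(a), all these runs have the same set $U$. Fix one of them, with its places $p_u$ and matrices $A$ and $W_V$. For $V\subseteq U$, let $C_V$ consist of the columns of $C$ indexed by $V$. Its entries have absolute value at most $b$, because each $u\in U$ fires in a $b$-bounded net.

\emph{Step 1: a projection of dimension at most $k$.} For $X\in\mathbb{R}^P$, put
\[
z(X)=W_U\cdot(X(p_u))_{u\in U},\qquad \Phi(X)=X+C_U\,z(X).
\]
The vector $z(X)$ is the unique $z$ for which $X+C_Uz$ vanishes at all places $p_u$. The map $\Phi$ is linear and sends integer vectors to integer vectors. By uniqueness, $z(C_Uy)=-y$, so $\Phi(C_Uy)=0$. Each $M\in\mathcal{M}$ has the form $M_0+\sum_{t\in E}x(t)C(\cdot,t)+C_Uy$. Hence $\Phi(\mathcal{M})$ lies in an affine space $\mathcal{A}$ of dimension at most $k$.

Split $U$ into classes $U_1,\dots,U_J$ according to the value of $S$, listed by non-decreasing $|S|$. Put $P_j=\pre{U_j}$ for $j\le J$, let $P_{J+1}$ contain the remaining places, and put $U_{J+1}=\emptyset$. The sets $P_j$ partition $P$. If $v\in U_i$, $u\in U_j$ and $v\to u$, then $S(v)\subseteq S(u)$, and so $i\le j$. Consequently
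\begin{equation}\label{eq:block}
C(p,v)=0\quad\text{for }p\in P_j,\ v\in U_i,\ i>j.
\end{equation}

In Steps 2 and 3, let $1\le j\le J+1$, and let $M,M'\in\mathcal{M}$ be such that $\Phi(M)$ and $\Phi(M')$ agree on $P_1\cup\dots\cup P_{j-1}$. Put $\delta=z(M)-z(M')$.

\emph{Step 2: $\delta$ vanishes on $V=U_1\cup\dots\cup U_{j-1}$.} By \eqref{eq:block}, $M'=M+C_V\delta_V$ on $\pre{V}$. Take an eager run from $M_0$ to $M$ with explicit set $E$, and let $p'_u$ and $A'$ be its own places and matrix. As $M(p'_u)=0$, we obtain
\[
(A'_V-I)\,\delta_V=(M'(p'_u))_{u\in V}\ge0 .
\]
The inverse of $I-A'_V$ is non-negative by Proposition~\ref{pr:tri}(b), so $\delta_V\le0$. Exchanging $M$ and $M'$ gives $\delta_V\ge0$.

In particular, taking $j=J+1$, the equality $\Phi(M)=\Phi(M')$ implies $\delta=0$ and then $M=M'$. So $\Phi$ is injective on $\mathcal{M}$.

\emph{Step 3: $\Phi(M)$ and $\Phi(M')$ are close on $P_j$.} By Step~2 and \eqref{eq:block}, every $q\in P_j$ satisfies
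\begin{equation}\label{eq:diff}
\Phi(M)(q)-\Phi(M')(q)=M(q)-M'(q)+\sum_{u\in U_j}C(q,u)\,\delta(u).
\end{equation}
For $q=p_u$ with $u\in U_j$, the left side is zero. These equations give
\[
\delta_{U_j}=W_{U_j}\cdot\big(M(p_u)-M'(p_u)\big)_{u\in U_j}.
\]
By Proposition~\ref{pr:tri}(c), $|\delta(u)|\le n\cdot3k\beta^2\cdot b=3k\beta^3$ for $u\in U_j$. So for every $q\in P_j$ the difference in \eqref{eq:diff} has absolute value at most $D=b+3k\beta^4$.

\emph{Step 4: counting.} List the places of $P_1$ first, then those of $P_2$, and so on. Call a place a \emph{pivot} if, on $\mathcal{A}$, its coordinate is not determined by the earlier coordinates. Each pivot raises by one the dimension of the projection of $\mathcal{A}$ onto the coordinates listed so far. Hence there are at most $k$ pivots.

Now choose a vector of $\Phi(\mathcal{M})$ one coordinate at a time. At a place that is not a pivot there is only one possible value. At a pivot in $P_j$, all coordinates in $P_1\cup\dots\cup P_{j-1}$ are already fixed, so Step~3 leaves at most $D+1$ integer values. Therefore
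\[
|\mathcal{M}|=|\Phi(\mathcal{M})|\le(D+1)^k\le(5k\beta^4)^k,
\]
as required.
\end{pf}

\subsection{Algorithm}

Algorithm~\ref{alg} implements Theorem~\ref{th:crit}. The next theorem bounds its cost and extends it to nets with sink components, so that no assumption on cycles remains.

\begin{algorithm}[h]
\caption{Non-blockingness verification using the SRG}\label{alg}
\begin{algorithmic}[1]
\REQUIRE A bounded plant $G$ and an admissible partition
\STATE Construct $\SG$ and its terminal SCCs.
\FORALL{terminal SCCs $\K$}
\STATE If $\F$ is known to be i-stable, look for a final node in $\K$. Otherwise look for a run as in Theorem~\ref{th:crit}(a).
\STATE If there is none, return ``blocking''.
\ENDFOR
\STATE Return ``non-blocking''.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:alg}
Let the input be a plant promised to be $b$-bounded, the number $b$ in unary, and a partition with $k$ explicit transitions in which $T_I$ is non-conflicting and has unit inputs. Assume that membership in $\F$ can be tested in polynomial time. Up to a factor polynomial in the input length, non-blockingness is decidable
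\begin{itemize}
\item[(a)] in time $(bn)^{O(k)}$ if $\F$ is i-stable;
\item[(b)] in time $(bn)^{O(k^2)}$ if $\F$ is given as a list of markings;
\item[(c)] in nondeterministic time $(bn)^{O(k)}$ in general.
\end{itemize}
\end{theorem}
\begin{pf}
\emph{Nets without sink components.} The partition is admissible by Proposition~\ref{pr:adm}, and $H\le n\beta$ by Proposition~\ref{pr:count}(b). Each arc of $\SG$ costs at most $H+1$ firings, so Theorem~\ref{th:size} bounds the time needed to build $\SG$. Then (a) follows from Theorem~\ref{th:crit}(b). For (c), guess the runs of Theorem~\ref{th:crit}(a).

For (b), we must decide whether a listed marking $M_f$ is reachable from $M_\K$. Compute $s(M_f)$ by firing implicit transitions. If more than $n\beta$ firings occur, $M_f$ is unreachable and is discarded. Put $L=|\K|(n\beta+1)$. There are at most $L^k$ explicit vectors $x$ with $|x|<L$. By Proposition~\ref{pr:least}(c), the eager runs from $M_\K$ with explicit vector $x$, if any, share one implicit vector $Y(x)$. A breadth-first search over these $x$ tabulates $Y$.

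Suppose that $M_f$ is reachable from $M_\K$, and let $x,y$ be the explicit and implicit vectors of the run of Proposition~\ref{pr:short}. Then $Y(x)$ is defined by Proposition~\ref{pr:sim}(a). Appending a saturation to the run shows that $y=Y(x)-s(M_f)$. So there are at most $L^k$ candidates for $y$. For each non-negative candidate, explore the $y$-eager runs from $M_\K$ with fewer than $L$ explicit firings, and check whether one ends at $M_f$. By \eqref{eq:det}, it suffices to store one firing vector for each explicit vector. The total cost is $L^{2k}$ times a polynomial.

\emph{Nets with sink components.} Let $Z_1,\dots,Z_r$ be the transition sets of the sink components, and put $Q_i=\pre{Z_i}$. The sets $Q_i$ are disjoint, $Z_i$ touches only $Q_i$, and no other transition consumes from $Q_i$. Deleting all $Z_i$ gives a $b$-bounded net $N'$. A place on an implicit cycle of $N'$ has no second consumer in $N$. So a sink component of $N'$ would already be one of $N$, and hence $N'$ has none.

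Take a terminal SCC $\K$ of the SRG of $N'$ and a node $M_\K$ of it. Let $N_i$ be the subnet on $Q_i\cup Z_i$, initially marked as in $M_\K$, and regard one of its transitions as explicit. This net is $b$-bounded and has no sink component. Its SRG has polynomial size by Theorem~\ref{th:size}. It also has out-degree at most one, hence exactly one terminal SCC. Choose a node $X_i$ of that SCC; every reachable marking of $N_i$ leads to $X_i$. Let $\widehat M_\K$ be $M_\K$ with its restriction to each $Q_i$ replaced by $X_i$. This marking is reachable in $N$.

Any run of $N$ from $M_0$ can be reordered so that the transitions of $N'$ fire first. That first part can be extended in $N'$ to some $M_\K$, and the extension is also firable after the whole run. The resulting marking is reachable from $M_\K$ using only the sets $Z_i$, so it leads to $\widehat M_\K$. Therefore $G$ is non-blocking exactly when every $\widehat M_\K$ is.

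In $N'$, every marking reachable from $M_\K$ leads back to $M_\K$, and the places of $Q_i$ have no consumer. So runs of $N'$ from $M_\K$ never add tokens to $Q_i$. It follows that $R(N,\widehat M_\K)$ is the Cartesian product of the sets $R(N_i,X_i)$ and the restriction of $R(N',M_\K)$ to the other places. For (b) and (c), apply the procedures above to each factor. For (a), transitions of $T_I$ lead from any marking of the product to one that equals $X_i$ on each $Q_i$ and a node of $\K$ elsewhere. By i-stability, it suffices to test these $|\K|$ markings.
\end{pf}

Taking $T_E=T_{conf}\cup T_{inc}$ in (a), and $T_E=T_{conf}$ in (b) and (c), gives the following.

\begin{corollary}\label{co:ord}
Fix $k$. For ordinary $b$-bounded plants with $b$ in unary, non-blockingness is
\begin{itemize}
\item[(a)] in P if $\F$ is a GMEC and $|T_{conf}\cup T_{inc}|\le k$;
\item[(b)] in P if $\F$ is listed and $|T_{conf}|\le k$, which includes reversibility ($\F=\{M_0\}$);
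\item[(c)] in NP if $\F$ is a Boolean combination of GMECs and $|T_{conf}|\le k$.
\end{itemize}
\end{corollary}

\section{Results on Benchmark Families}\label{sec:res}

The comparisons below are proved for parameterized families; we report no experiments.

\subsection{On Efficiency}\label{sec:eff}

The advantage of the SRG does not depend on a poor choice of basis partition.

\begin{proposition}
In Example~\ref{ex:buf}, let $b=1$ and $\ell=2h+1$. The SRG has $2h+2$ nodes. For every basis partition, conflicting or not, the BRG and the minimax-BRG have at least $2^h$ nodes.
\end{proposition}
\begin{pf}
Transitions with consecutive indices form a cycle with the places of one cell. So in a basis partition no two consecutive indices are implicit, and the implicit transitions use at most $h+1$ of the indices $0,\dots,\ell$. Their input places hold at most one token and have only explicit producers. Hence each index fires at most once in an implicit run, and $|R_I(M_b)|\le2^{h+1}$. Since $2^{2h+1}$ markings are reachable, Proposition~\ref{pr:brg} gives the bound.
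\end{pf}

For $k$ divisible by three, take $k/3$ disjoint copies of Example~\ref{ex:buf}. This net has $k$ explicit transitions and $n=(\ell+2)k/3$, and its SRG has $(b\ell+1)^{k/3}$ nodes. For fixed $k$ this is $\Omega((bn)^{k/3})$. So the exponent in Theorem~\ref{th:size} is optimal up to a constant factor.

\subsection{On Hardness}

First we show that the NP bound of Corollary~\ref{co:ord}(c) is attained for every $k\ge2$.

\begin{proposition}
Non-blockingness is NP-complete for ordinary $2$-bounded plants with two conflict transitions and a single GMEC.
\end{proposition}
\begin{pf}
Membership is Corollary~\ref{co:ord}(c). For hardness we reduce from vertex cover. Let $(V,E)$ be a non-empty graph without isolated vertices, and let $0\le h\le|V|$. The places are $q_1$, $q_2$, $r_v$ for $v\in V$, and $p_e$ for $e\in E$. Initially $q_1$ and each $r_v$ hold one token, and the other places are empty. The transitions, written as inputs $\Rightarrow$ outputs, are
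\[
u_v:\ r_v\Rightarrow\sum_{e\ni v}p_e,\qquad
t_1:\ q_1+\sum_ep_e\Rightarrow q_2,\qquad
t_2:\ q_2+\sum_ep_e\Rightarrow q_1+\sum_vr_v .
\]
Thus $T_{conf}=\{t_1,t_2\}$. Starting at $M_0$, transition $t_1$ becomes enabled exactly when the vertices $v$ for which $u_v$ has fired form a cover. After that, $t_2$ becomes enabled exactly when every $u_v$ has fired, and it restores $M_0$. So the net is $2$-bounded and every reachable marking leads back to $M_0$.

Define $\F$ by $(|V|+1)M(q_1)-\sum_vM(r_v)\le h-|V|$. A reachable marking is final exactly when, in the current round, $t_1$ has fired and at most $h$ of the $u_v$ have fired. The plant is therefore non-blocking if and only if there is a vertex cover of size at most $h$.
\end{pf}

Second, unit inputs cannot be dropped from Theorem~\ref{th:alg}(a) unless P${}={}$NP, even under all the hypotheses of \cite{CI}. We use the encoding by residues due to Stockmeyer and Meyer \cite{SM}, which Best et al.\ \cite{ring} applied to the liveness of weighted rings.

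\begin{proposition}
With weights and the bound $b$ in unary, non-blockingness for a single GMEC is coNP-hard for plants that have a CI-BRG with two explicit transitions.
\end{proposition}
\begin{pf}
Given unary pairs $(r_i,d_i)$ with $d_i\ge2$, it is NP-hard to decide whether some $x\in\mathbb{N}$ satisfies $x\not\equiv r_i\pmod{d_i}$ for all $i$. Indeed, let the $j$-th variable of a 3-CNF formula be true when the $j$-th prime divides $x$. For each clause, forbid the falsifying residues modulo the product of its primes. By the Chinese remainder theorem, a solution exists exactly when the formula is satisfiable.

Take a place $q$ with one token, and places $p_i,g_i$ with $M_0(p_i)=(-1-r_i)\bmod d_i$ and $M_0(g_i)=d_i-M_0(p_i)$. The implicit transition $u_i$ moves $d_i$ tokens from $p_i$ to $g_i$. The explicit transition $t_1$ moves one token from $g_i$ to $p_i$ for every $i$. The explicit transition $t_2$ removes the token of $q$ and two tokens from every $g_i$. Define $\F$ by $-M(q)\le-1$. The net is bounded by $\max_id_i$, and $T_I$ is acyclic, non-conflicting and non-increasing.

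The node reached by $x$ firings of $t_1$ has $M(p_i)=(x-1-r_i)\bmod d_i$ and $M(g_i)=d_i-M(p_i)$. It always enables $t_1$. It enables $t_2$ exactly when $x\not\equiv r_i\pmod{d_i}$ for all $i$. The plant is blocking if and only if $t_2$ can fire, and by Proposition~\ref{pr:sim}(a) this happens if and only if such an $x$ exists.
\end{pf}

\section{Conclusion}

We extended the CI-BRG criterion to arbitrary final sets and to cyclic implicit subnets in which firing terminates, using a graph with no more nodes than the CI-BRG. With unit implicit inputs this graph has $(bn)^{O(k)}$ nodes. For fixed $k$ and unary $b$, this gives polynomial-time verification for i-stable and for listed final sets. All our upper bounds still require the implicit transitions to be non-conflicting. We leave open whether the i-stable case can be decided in time $f(k)$ times a polynomial, which would require avoiding the construction of the whole SRG.

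\end{document}
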